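# A sharp dimension threshold for interpolation in neural ODEs with parallel hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Álvarez-López, Hadj Slimane and Zuazua interpolate $N$ pairs of points in $\mathbb R^d$ with an autonomous ReLU neural ODE whose hyperplanes are all parallel. Their construction needs $d>N$ or a separation hypothesis. We determine how far parallel hyperplanes can go. For inputs and targets sampled independently from one nondegenerate Gaussian law, the threshold dimension is
$$d=N-(1+o(1))\,\frac{N}{2\log_2N}.$$
Above it, $N$ parallel neurons interpolate exactly, without switches and with high probability. Below it, parallel neurons fail with high probability, whatever their number and the time dependence of the controls. For the same data, the separation hypothesis already fails with high probability when $d\le N-18\log N$. In contrast, two families of parallel hyperplanes and $3N+3$ neurons give autonomous interpolation in every dimension $d\ge2$, provided the $2N$ points are distinct.

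**Keywords:** Neural ODEs, Simultaneous controllability, Autonomous flows, Sharp threshold, Second moment method

## 1. Introduction

The continuous-depth limit of a residual network with $p$ neurons per layer is the neural ODE
$$\dot{\mathbf x}=\sum_{i=1}^p\mathbf w_i(t)\,\sigma(\mathbf a_i(t)\cdot\mathbf x+b_i(t)),\qquad t\in(0,T),\tag{1.1}$$
where $\mathbf x\in\mathbb R^d$, $\sigma(z)=\max\{z,0\}$, and the controls are bounded and measurable. For piecewise constant controls, the number $L$ of switches measures depth. The interpolation problem asks for a flow that sends $N$ given inputs to $N$ given targets.

Ruiz-Balet and Zuazua [13] solved this problem with $p=1$. Álvarez-López, Hadj Slimane and Zuazua [1] obtained $L=2\lceil N/p\rceil-1$ for general $p$, using one family of parallel hyperplanes and then a second one. To reach $L=0$ with $p=N$, they dispense with one of the families in two situations:

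- when $d>N$ [1, Corollary 3];
- when each input–target pair can be isolated in its own strip [1, Corollary 5].

Their lower bound on the probability of the second situation approaches one only for $d\gg(2N/e)^N$ [1, Proposition 4]. In their first open question they suggest a weaker hypothesis: some projection should put inputs and targets in the same order.

Later work has established exact interpolation in every dimension $d\ge2$ by other means. Álvarez-López, Liverani and Zuazua [2] use $2N$ neurons with biases that are affine in time. Liu, Lü and Zuazua [8] treat the autonomous system by a degree argument, with a width bound that is superexponential in $N$ and depends on the geometry of the data. Neither result says when a single family of hyperplanes is enough.

We answer this question for Gaussian data. The ordering hypothesis turns out to characterize what a single family can do. Our main result locates its threshold to second order, with the exact constant. The hypothesis saves about $N/(2\log_2N)$ dimensions over the condition $d>N$, whereas strips save at most $18\log N$.

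The probabilistic problem is related to projection pursuit [3, 6, 10], where one asks which empirical distributions arise by projecting a Gaussian sample. Those works concern limiting distributions at a fixed ratio $N/d$. Here the constraints act at the scale $1/N$ of the gaps between points, and the transition occurs inside the regime $N/d\to1$.

### 1.1. Roadmap

Section 2 states the results. Section 3 discusses them and lists open questions. Section 4 contains the proofs.

### 1.2. Notation

- $\Phi_T$ is the time-$T$ flow of (1.1), and $T>0$ is arbitrary but fixed.
- $\log$ is the natural logarithm and $\varphi$ is the standard Gaussian density on $\mathbb R$.
- $d\mathbf a$ is the uniform probability measure on $\mathbb S^{d-1}$.
- $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms.
- Asymptotic notation refers to $N\to\infty$ unless stated otherwise. Positive constants $c,C$ do not depend on $N$.

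## 2. Main results

### 2.1. Simultaneous control with parallel hyperplanes

Let $N\ge2$ and let $\mathcal D=\{(\mathbf x_n,\mathbf y_n)\}_{n=1}^N\subset\mathbb R^d\times\mathbb R^d$.

**Problem-Definition.** A control is *parallel* if there is a fixed $\mathbf a\in\mathbb S^{d-1}$ such that $\mathbf a_i(t)\in\mathbb R\mathbf a$ for all $i$ and $t$. We seek a parallel control that *interpolates* $\mathcal D$, meaning that $\Phi_T(\mathbf x_n)=\mathbf y_n$ for all $n$.

We consider two conditions on the data.

**(S)** For some $\mathbf a\in\mathbb S^{d-1}$, the $N$ closed intervals with endpoints $\mathbf a\cdot\mathbf x_n$ and $\mathbf a\cdot\mathbf y_n$ are pairwise disjoint.

**(O)** For some $\mathbf a\in\mathbb S^{d-1}$,
$$\big(\mathbf a\cdot(\mathbf x_n-\mathbf x_m)\big)\big(\mathbf a\cdot(\mathbf y_n-\mathbf y_m)\big)>0\qquad\text{for all }n\ne m.$$

Condition (S) is the strip hypothesis [1, Assumption 1], and it implies (O). The sufficiency of (O) was proposed, with a suggested strategy, in [1, Section 3.2].

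**Theorem 1.** *If (O) holds, then for every $p\ge1$ there is a piecewise constant parallel control of width $p$ that interpolates $\mathcal D$ with at most $\lceil N/p\rceil-1$ switches.*

*Conversely, if the displacements $\mathbf y_n-\mathbf x_n$ are pairwise distinct and some parallel control interpolates $\mathcal D$, then (O) holds.*

### 2.2. The dimension threshold

We call $\mathcal D$ *Gaussian* if its $2N$ points are independent and have the same nondegenerate Gaussian law. Set
$$k_N=\frac{N}{2\log_2N}.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $\mathcal D$ be Gaussian in dimension $d=d(N)$.*

1. *If $d\ge N-(1-\varepsilon)k_N$, then $\mathbb P(\mathrm O)\to1$.*
2. *If $d\le N-(1+\varepsilon)k_N$, then $\mathbb P(\mathrm O)\le e^{-cN}$ for large $N$, where $c=c(\varepsilon)>0$.*

*Remark 1.* The constant has an informal explanation. The condition $d>N$ allows all the points $(\mathbf a\cdot\mathbf x_n,\mathbf a\cdot\mathbf y_n)$ to be placed on the diagonal. Condition (O) only asks that they lie on an increasing curve. A fine staircase along the diagonal is $\sqrt2$ times longer than the diagonal, which gains a factor $2^{N/2}$. Each missing dimension costs a factor of about $N$, and $N^{k_N}=2^{N/2}$.

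**Corollary 3.** *In case 1 of Theorem 2, with probability tending to one, the least number $L_{\min}(p)$ of switches among all interpolating controls of width $p$ satisfies*
$$\lceil\min\{N,d\}/p\rceil-1\le L_{\min}(p)\le\lceil N/p\rceil-1\qquad\text{for every }p\ge1.$$
*In particular, the least autonomous width is $N-O(N/\log N)$. In case 2, with probability at least $1-e^{-cN}$ for large $N$, no parallel control of any width interpolates $\mathcal D$.*

Strips stop working much earlier.

**Proposition 4.** *If $\mathcal D$ is Gaussian and $d\le N$, then*
$$\mathbb P(\mathrm S)\le N^2\,(4/5)^{(N-d+1)/2}.$$
*In particular, $\mathbb P(\mathrm S)\to0$ if $d\le N-18\log N$.*

The leading term $d\sim N$ does not depend on Gaussianity. The next result includes uniform data in a cube.

**Proposition 5.** *Let the $2N$ points be independent, with $\mathbf x_n\sim\mu$ and $\mathbf y_n\sim\mu'$ for absolutely continuous laws $\mu,\mu'$. If $d>N$, then (S) holds almost surely. If $d\le N$, then $\mathbb P(\mathrm O)\le e^{2N}N^{d-N}$.*

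### 2.3. Two families of hyperplanes

A second direction removes the obstruction, even for constant controls.

**Theorem 6.** *Let $d\ge2$, and suppose that the $2N$ points of $\mathcal D$ are distinct. Then $\mathcal D$ is interpolated by a constant control of width $3N+3$ in which every $\mathbf a_i$ is a multiple of one of two orthogonal vectors.*

*Remark 2.* For such data, this replaces the width bound of [8, Theorem 2.10] by a linear one. The result in [8] also allows inputs to coincide with targets, and it bounds the weights. Theorem 6 does neither.

## 3. Discussion

### 3.1. Conclusions

For Gaussian data, the results compare as follows.

| Method | Dimension needed with high probability |
|---|---|
| Separation by strips | $N-O(\log N)$ |
| Arbitrary parallel controls | $N-(1+o(1))N/(2\log_2N)$ |
| Constant controls with two directions | $2$ |

Thus the superexponential dimension in the probabilistic estimate of [1] can be lowered to about $N$, and no parallel construction can lower it to $(1-\varepsilon)N$. Within this class, neither depth nor width compensates for missing dimensions.

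### 3.2. Open questions

1. **Other distributions.** Does Theorem 2 hold, with the same constant, for uniform data in a cube?
2. **Algorithms.** The control in Theorem 1 is constructed from $\mathbf a$, but Theorem 2 only proves that $\mathbf a$ exists. Can it be found in polynomial time when $N-d$ has order $N/\log N$?
3. **Strips.** What is the exact order of the largest $N-d$ for which (S) is likely? Proposition 4 gives only an upper bound.

## 4. Proofs

### 4.1. Basic dynamics

**Proof of Theorem 1.** For a parallel control, the velocity depends only on $t$ and on $s=\mathbf a\cdot\mathbf x$. Hence $s$ solves a scalar Lipschitz equation, whose flow preserves strict order. Two inputs with the same projection undergo the same displacement. This proves the converse.

Now assume (O). Relabel the data so that $s_n=\mathbf a\cdot\mathbf x_n$ and $s_n'=\mathbf a\cdot\mathbf y_n$ both increase strictly. We first treat $p=N$. Take any $c_1<\min\{s_1,s_1'\}$, set $c_n=\max\{s_{n-1},s'_{n-1}\}$ for $n\ge2$, and write
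$$\mathbf F_n(s)=\sum_{i\le n}\mathbf w_i\,\sigma(s-c_i).$$
Suppose that the field $\mathbf F_{n-1}(\mathbf a\cdot\mathbf x)$ interpolates the first $n-1$ pairs. Their projected trajectories are monotone, so they stay in $(-\infty,c_n]$. The $n$-th neuron does not affect them.

For $s\ge c_n$ we have $\mathbf a\cdot\mathbf F_n(s)=\beta+\mu(s-c_n)$. Here $\beta$ is already fixed, while $\mu\in\mathbb R$ can be prescribed through $\mathbf a\cdot\mathbf w_n$. We may exchange inputs and targets if we also reverse the field. Since $\max\{s_n,s_n'\}>c_n$, this leaves two cases.

- *Both $s_n,s'_n>c_n$, and $\beta\ge0$.* Put $\xi_0=s_n-c_n$ and $\tau=T$.
- *$s_n\le c_n<s'_n$.* Then $s_{n-1}<s_n\le c_n=s'_{n-1}$. The trajectory from $s_{n-1}$ increases to $c_n$ in time $T$ and cannot reach an equilibrium, so $\beta>0$. The trajectory from $s_n$ reaches $c_n$ with some time $\tau>0$ left. Put $\xi_0=0$.

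In both cases $\beta,\xi_0\ge0$ are not both zero, and
$$s(T)-c_n=\xi_0e^{\mu\tau}+\beta\int_0^\tau e^{\mu t}\,dt.$$
As $\mu$ varies, the right side takes every positive value, so we can arrange $s(T)=s_n'$. The component $\mathbf w_n^\perp$ orthogonal to $\mathbf a$ does not affect $s$. It adds $\mathbf w_n^\perp\int_0^T\sigma(s(t)-c_n)\,dt$ to the endpoint. The integral is positive, so the remaining coordinates can be matched. This completes the induction.

For general $p$, treat consecutive blocks of at most $p$ pairs on $\lceil N/p\rceil$ consecutive time intervals. After $j$ pairs have been treated, the remaining points and targets are still ordered, and their projections exceed $s_j'$. Taking $s_j'$ as the first threshold of the next block freezes the finished points. ∎

**Proof of Corollary 3, given Theorem 2.** For any piecewise constant control, the displacements lie in the span of the at most $p(L+1)$ values of the $\mathbf w_i$. Almost surely, the displacements are distinct and span a space of dimension $\min\{N,d\}$. Now apply Theorems 1 and 2. ∎

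### 4.2. Reformulation for Gaussian data

Conditions (O) and (S) are affinely invariant, so we take the data to be standard Gaussian. Let $M$ and $V$ be the $N\times d$ matrices with rows $(\mathbf x_n+\mathbf y_n)/\sqrt2$ and $(\mathbf y_n-\mathbf x_n)/\sqrt2$. They are independent standard Gaussian matrices. With $\mathbf z=M\mathbf a$ and $\mathbf u=V\mathbf a$, condition (O) reads
$$|u_n-u_m|<|z_n-z_m|\qquad\text{for all }n\neq m.\tag{4.1}$$

Write $k=N-d$. The probability of (O) is nondecreasing in $d$, because additional coordinates can be ignored. It therefore suffices to take $k=\lfloor(1-\varepsilon)k_N\rfloor$ in part 1 of Theorem 2 and $k=\lceil(1+\varepsilon)k_N\rceil$ in part 2.

### 4.3. Nonexistence below the threshold

The points $(z_n,u_n)$ in (4.1) lie on a 1-Lipschitz graph. We cover such graphs by thin parallelograms and estimate the probability that a random subspace meets a product of them.

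**Lemma 7.** *Let $E$ be a uniformly random subspace of $\mathbb R^D$ of codimension $m$, where $1\le m<D$. Let $B$ be a parallelotope with edge lengths $l_1,\dots,l_D$ and diameter at most $\vartheta r$, where $\vartheta<1$. If $B$ contains a point of norm $r>0$, then for every $t>0$,*
$$\mathbb P(E\cap B\ne\emptyset)\le\frac{\sqrt{m!}\;t^m}{(\sqrt{2\pi}\,(1-\vartheta)r)^m}\prod_{i=1}^D\Big(1+\frac{l_i}t\Big).$$

*Proof.* Realize $E$ as the kernel of a standard Gaussian $m\times D$ matrix $\Gamma$. Fix $\mathbf p\in B$ of norm $r$, and let $\Pi$ be the orthogonal projection onto $\mathbf p^\perp$. Every point of $B$ has the form $s\mathbf p+\mathbf b$ with $s\ge1-\vartheta$ and $\mathbf b\in\Pi B$. Since $\Pi B$ is convex and contains $0$, the event $E\cap B\neq\emptyset$ implies
$$-\Gamma\mathbf p\in(1-\vartheta)^{-1}\Gamma\Pi B.$$
The vector $\Gamma\mathbf p$ is independent of $\Gamma\Pi$ and has density at most $(\sqrt{2\pi}\,r)^{-m}$. It remains to bound the expected volume of $\Gamma\Pi B$.

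Let $\mathbf g_i$ be the edge vectors of $B$. The volume formula for zonotopes [14] gives
$$\operatorname{vol}_m(\Gamma\Pi B)=\sum_{|I|=m}|\det(\Gamma\Pi\mathbf g_i)_{i\in I}|.$$
The second moment of each determinant is $m!$ times the Gram determinant of $(\Pi\mathbf g_i)_{i\in I}$. By Hadamard's inequality, the expected volume is at most
$$\sqrt{m!}\sum_{|I|=m}\prod_{i\in I}l_i\le\sqrt{m!}\;t^m\prod_{i=1}^D(1+l_i/t).\qquad∎$$

For a parallelogram $Q\subset\mathbb R^2$ with side lengths $l,l'$, define
$$\operatorname{cost}_t(Q)=(t+l)(1+l'/t)\max_{(z,u)\in Q}e^{-z^2/2}.$$
The next lemma uses a martingale form of quantitative differentiation, an idea that goes back to Dorronsoro [5].

**Lemma 8.** *Fix $\gamma>0$. For large $N$ there is a deterministic collection of $e^{o(N)}$ pairs $(\mathcal Q,t)$ with the following properties.*

1. *Each $\mathcal Q$ is a finite family of parallelograms of diameter $o(1)$, and $t=N^{-1+o(1)}$, uniformly over the collection.*
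2. *Each pair satisfies $\sum_{Q\in\mathcal Q}\operatorname{cost}_t(Q)\le2\sqrt\pi\,(1+\gamma)$.*
3. *For every 1-Lipschitz $h:\mathbb R\to\mathbb R$, some $\mathcal Q$ covers the part of the graph of $h$ in the disc $z^2+u^2\le N$.*

*Proof.* Fix a large integer $K$ and let $R=\lceil\log N\rceil$. For $0\le j\le K^2$, divide $[-R,R]$ into $\lceil N/\log N\rceil K^j$ equal cells, called cells of level $j$. Let $\omega$ equal the maximum of $e^{-z^2/2}$ on each cell of level $0$. Then $\Omega:=\int_{-R}^R\omega\to\sqrt{2\pi}$.

Suppose that the graph of $h$ meets the disc. Let $h_j$ be its piecewise linear interpolant at level $j$. The derivative $h_j'$ is the average of $h'$ on each cell. Hence the differences $h'_{j+1}-h_j'$ are orthogonal in $L^2(\omega\,dz)$, and their squared norms sum to at most $\Omega$. By Cauchy–Schwarz, some $j<K^2$ satisfies
$$\int_{-R}^R\omega\,|h'_{j+1}-h'_j|\le\Omega/K.$$

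Let $\ell$ be the cell length at this level, and set $t=\ell/\sqrt K$. Round the nodal values of $h_j$ down to multiples of $\ell/K$. The resulting interpolant $g$ is still 1-Lipschitz. On a cell $I$ of level $j$,
$$|h-g|\le\frac{2\ell}K+\int_I|h'_{j+1}-h'_j|.$$
Let $r_I$ be the right side, rounded up to a multiple of $\ell/K$. Writing $\omega_I$ for the value of $\omega$ on $I$, we have $r_I\le5\ell$ and $\sum_I\omega_Ir_I\le4\Omega/K$.

The parallelograms $\{z\in I,\ |u-g(z)|\le r_I\}$ cover the graph over $[-R,R]$. Their total cost is at most
$$(t+\sqrt2\,\ell)\sum_I\omega_I\Big(1+\frac{2r_I}t\Big)\le\big(\sqrt2+K^{-1/2}\big)\big(1+8K^{-1/2}\big)\Omega.$$
Cover the part of the disc where $|z|\ge R$ by $O(N/t^2)$ squares of side $t$ lying in $\{|z|\ge R\}$. Their total cost is $O(Ne^{-R^2/2}/t)=o(1)$. Property 2 follows if $K$ is large enough.

Finally, we count the families obtained. There are $K^2$ choices of $j$ and $N^{O(1)}$ choices of $g(-R)$. On each of the $O_K(N/\log N)$ cells, there are $O(K^2)$ choices for $r_I$ and the increment of $g$. The total is $e^{o(N)}$. ∎

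**Proof of Theorem 2, part 2.** The space $E=\{(M\mathbf a,V\mathbf a):\mathbf a\in\mathbb R^d\}$ is a uniformly random subspace of $(\mathbb R^2)^N$ of codimension $m=N+k$.

If (O) holds, rescale the corresponding point of $E$ to have norm $\sqrt N$. By Lemma 8, it lies in a product $B=Q_1\times\dots\times Q_N$ whose factors belong to one family $\mathcal Q$.

Every product that meets the sphere of radius $\sqrt N$ satisfies $\prod_n\max_{Q_n}e^{-z^2/2}\ge e^{-N/2}$. Since $k=o(N)$, Stirling's formula gives
$$\sqrt{m!}\,(2\pi N)^{-m/2}=(2\pi e)^{-N/2}e^{o(N)}.$$
For such a product, Lemma 7 with $r=\sqrt N$ and $\vartheta=o(1)$ therefore yields
$$\mathbb P(E\cap B\neq\emptyset)\le e^{o(N)}\,t^k\,(2\pi)^{-N/2}\prod_{n=1}^N\operatorname{cost}_t(Q_n).$$
Sum over these products and over the collection of Lemma 8. As $k\log N=O(N)$, we obtain
$$\mathbb P(\mathrm O)\le e^{o(N)}N^{-k}\,2^{N/2}(1+\gamma)^N\le e^{o(N)}\big(2^{-\varepsilon/2}(1+\gamma)\big)^N.$$
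Choose $\gamma$ with $1+\gamma<2^{\varepsilon/2}$. ∎

### 4.4. Existence above the threshold

We apply the second moment method to directions that place all the points $(z_n,u_n)$ near a fixed zigzag. To obtain probability tending to one, we compare the resulting random variable in $L^2$ with a simpler one. This step is in the spirit of small subgraph conditioning [7].

For $|q|<1$ put $\rho=\sqrt{1-q^2}$. Two standard Gaussians with correlation $q$ have joint density $\rho^{-1}e^{X_q(u,u')}\varphi(u)\varphi(u')$, where
$$X_q(u,u')=\frac{2quu'-q^2(u^2+u'^2)}{2\rho^2}=-\frac{|q|\,(u-\operatorname{sgn}(q)u')^2}{2\rho^2}+\frac{|q|\,(u^2+u'^2)}{2(1+|q|)}.\tag{4.2}$$
In the following lemma, $(z,z')$ is such a Gaussian pair.

**Lemma 9.** *Let $r\in(1/\sqrt2,1)$. There are $\lambda\in(0,1)$, $\delta\in(0,1/200]$, $\zeta\in(0,1/2)$ and a $\lambda$-Lipschitz function $h$, with $|h|\le2\delta$ and $\nu:=\mathbb E\,h(z)^2\in(0,1)$, such that the following holds. Set $\beta=(1-\nu)^2$ and $\mathcal R(q)=\mathbb E\,e^{X_q(h(z),h(z'))}$. Then:*

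1. *$\mathcal R(q)=1-(1-\beta)q^2/2+o(q^2)$ as $q\to0$.*
2. *$\mathcal R(q)\le1-cq^2$ for some $c>0$ and all $|q|<1$.*
3. *$\mathbb E\,e^{X_q(h(z)+y,\,h(z')+y')}\le r$ whenever $\rho<\zeta$ and $|y|,|y'|\le\delta$.*

*Proof.* Choose $\lambda\in[1/2,1)$ with $(1+\lambda^2)^{-1/2}<r$. Let $\Delta$ be the 4-periodic function equal to $1-|x|$ on $[-2,2]$. Define
$$H(x)=\lambda\big(\Delta(x/\delta)-\mathbb E\,\Delta(z/\delta)\big),\qquad h=\delta H.$$
Then $H$ is even, $\mathbb EH(z)=0$ and $|H|\le2$. As $\delta\to0$, we have $\mathbb EH(z)^2\to\lambda^2/3\ge1/12$. We take $\delta$ small enough that $\mathbb EH(z)^2\ge1/13$, and reduce it further below.

The Hermite expansion of $H$ shows that $A(q):=\mathbb E\,H(z)H(z')$ is a power series in $q^2$ with nonnegative coefficients and no constant term. Thus $A(q)/q^2$ is nondecreasing in $|q|$. For $X=X_q(h(z),h(z'))$,
$$\mathbb EX=\frac{\delta^2qA(q)-q^2\nu}{\rho^2},\qquad|X|\le\frac{8|q|\delta^2}{\rho^2}.\tag{4.3}$$
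As $q\to0$, we get $\mathbb EX=-\nu q^2+o(q^2)$ and $\mathbb EX^2=\nu^2q^2+o(q^2)$. This proves assertion 1.

*The range $\rho\ge100\delta$.* The function $\Delta$ has a primitive bounded by $1/2$. Gaussian integration by parts gives $|\mathbb E[\Delta(z'/\delta)\mid z]|\le\delta/(2\rho)$, and hence $A(q)\le\delta/\rho$. Apply this at $\rho=100\delta$, where $q^2\ge3/4$. By monotonicity, $A(q)\le q^2/50$ throughout the range. Here $|X|\le1$, so $e^X\le1+X+X^2$, and (4.3) gives
$$\mathcal R(q)\le1-\frac{\delta^2q^2}{\rho^2}\Big(\frac1{13}-\frac1{50}-\frac{64}{10^4}\Big)\le1-\frac{\delta^2q^2}{20}.$$

*The range $\rho\le100\delta$.* Now $|q|\ge1/2$. Let $g$ be a standard Gaussian independent of $z$, and put
$$W=\frac{h(|q|z+\rho g)-h(z)}\rho.$$
By (4.2) and the evenness of $h$, for $|y|,|y'|\le\delta$,
$$\mathbb E\,e^{X_q(h(z)+y,\,h(z')+y')}\le e^{5\delta^2}\,\mathbb E\,e^{-|q|(W+Y)^2/2}.\tag{4.4}$$
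Here $Y=(y'-y)/\rho$ if $q>0$, and $Y=(2h(z)+y+y')/\rho$ if $q<0$. In both cases $Y$ does not depend on $g$.

Given $z$, the function $g\mapsto W+Y$ has slopes $\pm\lambda$, and its breakpoints are at least $1/50$ apart. It is therefore affine on $[-1/100,0]$ or on $[0,1/100]$. On at least half of that interval its absolute value is at least $1/800$. So the last expectation in (4.4) is at most $1-c_0$, for an absolute constant $c_0>0$. For small $\delta$ this gives $\mathcal R(q)\le1-c_0/2$, which completes assertion 2.

Finally, fix $\delta$ so that also $e^{5\delta^2}(1+\lambda^2)^{-1/2}<r$. As $\rho\to0$, we have $\sqrt{|q|}\,W\to h'(z)g$ almost surely, and $|h'(z)|=\lambda$ almost surely. Moreover,
$$\mathbb E\,e^{-(\lambda g+b)^2/2}\le(1+\lambda^2)^{-1/2}\qquad\text{for every }b\in\mathbb R.$$
The function $e^{-x^2/2}$ is bounded and Lipschitz. Conditioning on $z$ thus bounds the last expectation in (4.4) by $(1+\lambda^2)^{-1/2}+o(1)$ as $\rho\to0$, uniformly in $Y$. This proves assertion 3. ∎

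From now on $k=\lfloor(1-\varepsilon)k_N\rfloor$. Fix $r$ with
$$2^{-1/2}<r<2^{-(1-\varepsilon^2)/2},\tag{4.5}$$
and take $h$ and the constants from Lemma 9.

The scalar product $q$ of two independent uniform directions has density $c_d\,\rho^{d-3}$, where $c_d\sim\sqrt{d/(2\pi)}$. This density has second moment $1/d$. Both facts also hold for a real parameter $d>1$.

Our comparison variable is
$$Z_0=\nu^{-N/2}\int e^{-\theta|V\mathbf a|^2/2}\,d\mathbf a,\qquad\theta=\nu^{-1}-1>0.$$
It is the likelihood ratio of a spiked Wishart model, whose second moment is well known; see [12]. For its lower tail we adapt an argument of Talagrand [15]. Put $\Lambda=(1-\beta)^{-1/2}$.

**Lemma 10.** *We have $\limsup_N\mathbb EZ_0^2\le\Lambda$ and $\lim_{\tau\downarrow0}\limsup_N\mathbb P(Z_0<\tau)=0$.*

*Proof.* Clearly $\mathbb EZ_0=1$. A Gaussian integral and the inequality $1-\beta q^2\ge(1-q^2)^\beta$ give, for large $N$,
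$$\mathbb EZ_0^2=c_d\int_{-1}^1\rho^{d-3}(1-\beta q^2)^{-N/2}dq\le\frac{c_d}{c_{d-\beta N}}\longrightarrow\Lambda.$$
Let $\langle\cdot\rangle$ denote the average under the probability measure proportional to $e^{-\theta|V\mathbf a|^2/2}d\mathbf a$, and set $S=\langle\mathbf a\mathbf a^\top\rangle$. Inserting a factor $q^2$ in the integral above gives $\mathbb E[Z_0^2\|S\|_F^2]\le C/N$.

The Paley–Zygmund inequality gives $\mathbb P(Z_0\ge1/2)\ge c$. Also $\|V\|\le3\sqrt N$ with probability tending to one. By Markov's inequality, there is therefore a constant $C_1$ such that
$$\mathcal A=\{V:\ Z_0\ge1/2,\ \|VS\|_F\le C_1\}$$
has probability at least $c/2$ for large $N$. For $V\in\mathcal A$ and any $N\times d$ matrix $U$, Jensen's inequality gives
$$\log\frac{Z_0(V+U)}{Z_0(V)}\ge-\theta\langle V\mathbf a\cdot U\mathbf a\rangle-\frac\theta2\langle|U\mathbf a|^2\rangle\ge-\theta C_1\|U\|_F-\frac\theta2\|U\|_F^2.$$
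Gaussian concentration [9] states that the Frobenius distance from a standard Gaussian matrix to $\mathcal A$ exceeds $s$ with probability at most $e^{-s^2/4}/\mathbb P(\mathcal A)$. Consequently,
$$\mathbb P\big(Z_0<\tfrac12e^{-\theta C_1s-\theta s^2/2}\big)\le\frac2c\,e^{-s^2/4}\qquad\text{for all }s>0.\qquad∎$$

**Proof of Theorem 2, part 1.**

*Step 1: a weighted volume of solutions.* Let $\eta=N^{-1-\varepsilon}$. Given $\mathbf z\in\mathbb R^N$, call an index $n$ *crowded* if $|z_n-z_m|\le N^{-1-\varepsilon/2}$ for some $m\ne n$. Set $\eta_n(\mathbf z)=N^{-4}$ for crowded indices, and $\eta_n(\mathbf z)=\eta$ for the others.

Let $\mathcal G$ be the set of $\mathbf z$ that have at most $N^{1-\varepsilon/4}$ crowded indices and satisfy $|z_n-z_m|\ge N^{-3}$ for all $n\ne m$. For standard Gaussian $\mathbf z$ we have $\mathbb P(|z_n-z_m|\le s)\le s$. Markov's inequality then gives $\mathbb P(\mathcal G)\to1$. Define
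$$f(\mathbf z,\mathbf u)=\mathbf 1_{\mathcal G}(\mathbf z)\prod_{n=1}^N\frac{\mathbf 1\{|u_n-h(z_n)|\le\eta_n(\mathbf z)\}}{2\eta_n(\mathbf z)\,\varphi(u_n)},\qquad Z=\int f(M\mathbf a,V\mathbf a)\,d\mathbf a.$$
On $\mathcal G$ we have $\eta_n+\eta_m\le2N^{-\varepsilon/2}|z_n-z_m|$ for all $n\ne m$. Indeed, either $|z_n-z_m|>N^{-1-\varepsilon/2}$, or both indices are crowded. Since $\lambda<1$, the inequality $f>0$ implies (4.1) for large $N$. It suffices to prove that $\mathbb P(Z>0)\to1$.

By (4.2) and Fubini's theorem,
$$\mathbb EZ^2=c_d\int_{-1}^1\rho^{-k-3}\,\Psi(q)\,dq,\qquad\Psi(q)=\mathbb E\Big[\mathbf 1_{\mathcal G}(\mathbf z)\mathbf 1_{\mathcal G}(\mathbf z')\prod_ne^{X_q(u_n,u_n')}\Big].\tag{4.6}$$
In this formula, the $(z_n,z_n')$ are independent standard Gaussian pairs with correlation $q$, and
$$u_n=h(z_n)+\eta_n(\mathbf z)\xi_n,\qquad u_n'=h(z'_n)+\eta_n(\mathbf z')\xi_n'.$$
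The variables $\xi_n,\xi_n'$ are uniform on $[-1,1]$, independent of each other and of $(\mathbf z,\mathbf z')$. For large $N$, we have $\eta\le\delta$ and $|u_n|,|u_n'|\le3\delta$.

*Step 2: the range $\rho\ge\zeta$.* The functions $e^{X_q}$ are uniformly Lipschitz on $[-3\delta,3\delta]^2$ in this range. Hence $\Psi(q)\le(\mathcal R(q)+C\eta)^N$. Substitute $q=x/\sqrt N$, and note that $N\eta\to0$ and $\rho^{-k-3}\le e^{C(k+3)x^2/N}$. Assertion 2 of Lemma 9 supplies a dominating function $Ce^{-cx^2/2}$. By assertion 1, the contribution of this range to (4.6) has upper limit at most
$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-(1-\beta)x^2/2}\,dx=\Lambda.$$

*Step 3: the range $\rho<\zeta$.* We bound $\Psi$ in two ways.

First, let $J$ be the set of indices crowded for $\mathbf z$ or $\mathbf z'$. When both vectors lie in $\mathcal G$, we have $|J|\le2N^{1-\varepsilon/4}$. By (4.2), each factor $e^{X_q}$ is at most $2$. The random variable in the definition of $\Psi$ is therefore at most
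$$\sum_{|J|\le2N^{1-\varepsilon/4}}2^{|J|}\prod_{n\notin J}e^{X_q(h(z_n)+\eta\xi_n,\ h(z_n')+\eta\xi_n')}.$$
The sum has $e^{o(N)}$ terms, and the factors in each term are independent. Assertion 3 of Lemma 9 gives $\Psi(q)\le e^{o(N)}r^N$.

Second, (4.2) shows that averaging the $n$-th factor over $\xi_n$ alone gives at most
$$\frac1{\eta_n}\int_{\mathbb R}e^{-|q|w^2/(2\rho^2)}dw\le\frac{4\rho}{\eta_n}.$$
On $\mathcal G$ we have $\prod_n\eta_n^{-1}\le e^{o(N)}\eta^{-N}$. Combining the two bounds, uniformly in this range,
$$\rho^{-k-3}\Psi(q)\le e^{o(N)}\rho^{-k-3}\min\{r,4\rho/\eta\}^N.$$
The right side is largest at $\rho=r\eta/4$. It is therefore at most
$$e^{o(N)}\eta^{-k}r^N\le e^{o(N)}\big(2^{(1-\varepsilon^2)/2}\,r\big)^N,$$
which is exponentially small by (4.5). Together with Step 2, this proves $\limsup\mathbb EZ^2\le\Lambda$.

*Step 4: comparison with $Z_0$.* As in (4.6),
$$\mathbb E\,ZZ_0=c_d\int_{-1}^1\rho^{-k-3}\,\mathbb E\Big[\mathbf 1_{\mathcal G}(\mathbf z)\,e^{\sum_nX_q(u_n,u_n')}\Big]dq.$$
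Here $(\mathbf z,\mathbf u)$ is as before, but $\mathbf u'\sim\mathcal N(0,\nu I)$ is independent of it. Fix $x$ and put $q=x/\sqrt N$. Then
$$\sum_nX_q(u_n,u_n')=\rho^{-2}\Big(\frac x{\sqrt N}\sum_nu_nu_n'-\frac{x^2}{2N}\sum_n(u_n^2+u_n'^2)\Big).$$
Since $|u_n-h(z_n)|\le\eta$, the central limit theorem and the law of large numbers show that this converges in law to $\mathcal N(-\nu x^2,\nu^2x^2)$. The exponential of the limit has mean $e^{-(1-\beta)x^2/2}$. Also $\mathbf 1_{\mathcal G}\to1$ in probability. Fatou's lemma, applied first to the expectation and then to the integral in $x$, gives $\liminf\mathbb E\,ZZ_0\ge\Lambda$.

With Step 3 and Lemma 10, it follows that $\mathbb E(Z-Z_0)^2\to0$. For every $\tau>0$,
$$\mathbb P(Z=0)\le\mathbb P(Z_0<\tau)+\tau^{-2}\,\mathbb E(Z-Z_0)^2.$$
Let $N\to\infty$ and then $\tau\to0$. Lemma 10 gives $\mathbb P(Z=0)\to0$. ∎

### 4.5. Strips and general distributions

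**Proof of Proposition 4.** Under (S), the intervals $[z_n-|u_n|,z_n+|u_n|]$ are disjoint. Adding the gaps between consecutive centres gives $\|\mathbf u\|_1<2\|\mathbf z\|_\infty$. Almost surely,
$$\mathbf z=B\mathbf u,\qquad B=M(V^\top V)^{-1}V^\top.$$
So (S) forces some entry of $B$ to exceed $1/2$ in absolute value.

Each row of $B$ has a rotationally invariant law in $\mathbb R^N$. Its squared norm is $\mathbf m^\top(V^\top V)^{-1}\mathbf m$, where $\mathbf m$ is a row of $M$. The reciprocal of $((V^\top V)^{-1})_{11}$ is the squared distance from the first column of $V$ to the span of the others, and has law $\chi^2_{k+1}$. By rotational invariance in $\mathbb R^d$, the squared row norm has law $\chi_d^2/\chi^2_{k+1}$, with independent numerator and denominator.

Replacing $\chi_d^2$ by $\chi_N^2$ shows that $B_{nm}^2$ is stochastically dominated by $g^2/\chi^2_{k+1}$, where $g$ is an independent standard Gaussian. Therefore
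$$\mathbb P(|B_{nm}|>1/2)\le\mathbb E\,e^{-\chi^2_{k+1}/8}=(4/5)^{(k+1)/2}.$$
Sum over the $N^2$ entries. The last assertion follows from $9\log(5/4)>2$. ∎

**Proof of Proposition 5.** If $d>N$, choose $\mathbf a$ orthogonal to all displacements, as in [1], and as a measurable function of them. Given the displacements, the inputs have a joint density. The numbers $\mathbf a\cdot\mathbf x_n=\mathbf a\cdot\mathbf y_n$ are thus almost surely distinct, and (S) holds.

For $d\le N$ we count orderings, following Cover [4]. Condition on the inputs and on the unordered set of targets. All $N!$ matchings are equally likely. There are fewer than $N^2$ hyperplanes orthogonal to a difference of two inputs or of two targets. They cut $\mathbb R^d$ into at most $(eN^2/d)^d$ open regions. Each region fixes both orders, so it certifies (O) for only one matching. Hence
$$\mathbb P(\mathrm O)\le\frac{(eN^2/d)^d}{N!}\le e^{2N}N^{d-N},$$
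using $(eN/d)^d\le e^N$ and $N!\ge(N/e)^N$. ∎

### 4.6. Control with two directions

We place each pair on its own periodic orbit of a planar Hamiltonian system, and then tune the periods. The routing by disjoint graphs resembles that of Pach and Wenger [11].

**Proof of Theorem 6.** Choose orthonormal coordinates $(s,r,\mathbf x^\perp)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ in which the $2N$ points have distinct $r$-coordinates $r_1<\dots<r_{2N}$. Shift the coordinate $s$ so that every data point has $s=S+O(1)$, where $S\to\infty$ with the data fixed.

*Step 1: the orbits.* Fix $c_1<r_1<c_2<\dots<c_{2N}<r_{2N}$, and let
$$G(r)=\sigma(c_1-r)^2+\sum_{i=1}^{2N}\gamma_i\,\sigma(r-c_i)^2+\gamma\,\sigma(r-r_{2N})^2.$$
Require that $s^2/2+G(r)=E_n:=S^2/2+n$ at both $\mathbf x_n$ and $\mathbf y_n$. This is a triangular system for the $\gamma_i$, with a fixed invertible matrix and right side $O(S)$. For large $S$, all data points have $s>0$, and $G<E_1$ on $[c_1,r_{2N}]$.

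Fix such an $S$, and choose $\gamma$ so that $G''>0$ on $(r_{2N},\infty)$. Each set $I_n=\{G<E_n\}$ is then a bounded interval, and $G'\ne0$ at its endpoints. Add a common constant to $G$ and the $E_n$ so that $\min G=0$, and put $E_0=0$.

Given $\mu_1,\dots,\mu_N\in[1,2]$, define a continuous function $f$ and its primitive $F(s)=\int_0^sf$ as follows. Set $f(s)=s$ for $s\ge0$. Give $f$ slope $\mu_n$ on $(\ell_{n+1},\ell_n)$, where $\ell_1=0$, $\ell_{N+1}=-\infty$, and $\ell_{n+1}<\ell_n$ is determined by $F(\ell_{n+1})=E_n$ for $n<N$. The system
$$\dot s=-G'(r),\qquad\dot r=f(s)\tag{4.7}$$
uses $2N+2$ neurons in $r$, together with the $N+1$ neurons $\sigma(s)$ and $\sigma(\ell_n-s)$. It conserves $F(s)+G(r)$. The level $E_n$ is a closed curve without equilibria. It is thus a periodic orbit through the planar projections of $\mathbf x_n$ and $\mathbf y_n$.

*Step 2: the periods.* The signed travel time $\tau_n$ from the first projection to the second within $\{s>0\}$ does not depend on the slopes $\mu_i$. On the part of the orbit with $s\le0$, we have $f^2=2\Theta(F)$. Here $\Theta$ is continuous, $\Theta(0)=0$, and $\Theta$ has slope $\mu_i$ on $(E_{i-1},E_i)$. The period is
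$$P_n=\int_{I_n}\Big(\frac1{\sqrt{2(E_n-G(r))}}+\frac1{\sqrt{2\Theta(E_n-G(r))}}\Big)\,dr.$$
It is a continuous function of $\mu_1,\dots,\mu_n$ alone. It decreases strictly in $\mu_n$, because $E_n-G>E_{n-1}$ near a minimum of $G$.

By compactness, as $\mu_n$ runs through $[1,2]$, the frequency $1/P_n$ covers an interval of length at least some $\kappa>0$, uniformly in $n$ and in the earlier slopes. Choose $T'$ larger than all possible periods and than every $\tau_n+1/\kappa$. Then choose $\mu_1,\dots,\mu_N$ successively so that $(T'-\tau_n)/P_n\in\mathbb Z$. The time-$T'$ flow of (4.7) interpolates the planar projections.

*Step 3: the remaining coordinates.* Using the same neurons, set
$$\dot{\mathbf x}^\perp=\sum_{m=1}^N\mathbf w_m^\perp\,\sigma(\ell_m-s).$$
Let $s_n(t)$ be the $s$-coordinate of the $n$-th trajectory. This trajectory completes at least one turn. It enters $\{s<\ell_n\}$ and never enters $\{s<\ell_{n+1}\}$. The matrix with entries $\int_0^{T'}\sigma(\ell_m-s_n(t))\,dt$ is therefore triangular with positive diagonal. So the $\mathbf w_m^\perp$ can be chosen to produce all the required displacements. Multiplying the whole field by $T'/T$ completes the proof. ∎

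## References

1. A. Álvarez-López, A. Hadj Slimane, E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. *Neural Networks* 180 (2024), 106640. Numbering follows arXiv:2401.09902.
2. A. Álvarez-López, L. Liverani, E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.
3. P. J. Bickel, G. Kur, B. Nadler. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* 115 (2018).
4. T. M. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.* 15 (1967).
5. J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95 (1985).
6. B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.
7. S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4 (1995).
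8. Q. Liu, Q. Lü, E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.
9. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1 (1991).
10. A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
11. J. Pach, R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs Combin.* 17 (2001).
12. A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46 (2018).
13. D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Rev.* 65 (2023), 735–773.
14. G. C. Shephard. Combinatorial properties of associated zonotopes. *Canad. J. Math.* 26 (1974).
15. M. Talagrand. *Spin Glasses: A Challenge for Mathematicians.* Springer, 2003.
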